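# The limit of black-box acceleration of the multiplicative multisplitting method for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative multisplitting method, which includes the multiplicative Schwarz method, converges linearly for the linear complementarity problem with an $H_+$-matrix and compatible splittings. We determine how far a stationary method of this kind can be accelerated by a randomized procedure that sees the problem only through its sweeps. We fix the number $d$ of interface unknowns and a bound $\gamma<1$ on the majorant of the sweep, and let the order of the matrix and the data be arbitrary. If Jacobians of the sweep are available, the optimal worst-case expected number of sweeps for accuracy $\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bound already holds for the one-dimensional discrete obstacle problem with two subdomains. Without Jacobians, it is attained for $d=1$, and within a factor $2+o(1)$ for every $d$. For symmetric positive definite matrices of unrestricted condition number, order $\log(1/\varepsilon)$ sweeps are necessary, even when $d=1$.

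## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $F\in\mathbb R^n$ and $\phi\in(\mathbb R\cup\{-\infty\})^n$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with

$$
\min\{x-\phi,\;Ax-F\}=0, \tag{1.1}
$$

the minimum being taken componentwise. Discrete obstacle problems and American option models have this form. Without finite components of $\phi$, it is the linear system $Ax=F$.

Yang and Li [1] carried the algebraic Schwarz theory of Benzi, Frommer, Nabben and Szyld [2] over to (1.1). They showed that, for an $H_+$-matrix, one sweep of the multiplicative multisplitting method is dominated by a nonnegative matrix $H$. For fixed compatible splittings whose weights cover all indices, $H$ has a weighted max-norm $\gamma<1$. Thus $O(\log(1/\varepsilon))$ sweeps give accuracy $\varepsilon$, whatever the order of $A$.

For linear systems this count can be improved drastically. If a sweep depends on only $d$ interface unknowns, then $d+1$ sweeps determine the solution. This observation underlies the Aitken–Schwarz method [3]. For nonlinear problems one can apply Newton's method to the fixed point equation of the sweep [4], although this may cycle [5]. Polynomial extrapolation has recently been applied to a Schwarz splitting of the LCP for American options, with good numerical results [6].

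Existing theory does not say how much such procedures can gain on (1.1). Semismooth Newton theory [7] gives fast local convergence for each individual problem, but in a neighbourhood that depends on the data. For arbitrary contractions, order $\log(1/\varepsilon)$ evaluations are necessary in one dimension [8], and $O(d^2\log(1/\varepsilon))$ suffice in the max-norm of $\mathbb R^d$ [9]. When the dimension is unrestricted, no deterministic method improves on the plain iteration, even with higher derivatives [10]. None of these results uses the structure of an LCP sweep.

The aim of this paper is to find the exact limit of acceleration for the matrix class of [1]. Put

$$
\Lambda(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
$$

For fixed $d$ and $\gamma$, and $\varepsilon\to0$, the optimal worst-case expected number of sweeps is as follows. The first row is the classical one.

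| Problem | Values and Jacobians | Values only |
|---|---|---|
| Linear system | $1$ | at most $d+1$ |
| LCP, $H_+$-matrix, $d=1$ | $(1+o(1))\Lambda$ | $(1+o(1))\Lambda$ |
| LCP, $H_+$-matrix, any fixed $d$ | $(1+o(1))\Lambda$ | between $(1-o(1))\Lambda$ and $(2+o(1))\Lambda$ |
| LCP, symmetric positive definite, $d=1$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |

Thus the error $\gamma^k$ of [1] can be lowered to $k^{-(1+o(1))k}$ with Jacobians, and no further. In particular, no black-box procedure is quadratically convergent uniformly in the mesh and the obstacle. The last row shows that the gain is not shared by the other classical matrix class of Schwarz theory.

These statements concern procedures that learn about the problem only through sweeps, and not solvers that read $A$, $F$ and $\phi$. The upper bounds are asymptotic, and we do not determine the constant between $1$ and $2$ in the third row.

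The upper bounds rest on a second-order property of the majorant: $H$ bounds the total variation of the derivative of a sweep along every line. Its scalar ingredient is an idea of Huster, Chiang and Chadha [11] for ReLU networks with bounded weights; see also [12]. The lower bounds use nested families of problems, in the manner of Nemirovsky and Yudin [13].

Section 2 describes the method and the model of computation. Section 3 proves the curvature estimate, and Section 4 uses it to accelerate the method. Sections 5 and 6 give the lower bounds for $M$-matrices and for symmetric positive definite matrices.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the max-norm, and absolute values and inequalities are entrywise. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{jl}|$. A matrix $A$ with positive diagonal is an $H_+$-matrix if $\langle A\rangle$ is a nonsingular $M$-matrix, so that $\langle A\rangle^{-1}\ge0$. A splitting $A=B-C$ is $H_+$-compatible if $B$ is an $H_+$-matrix and $\langle A\rangle=\langle B\rangle-|C|$. *Piecewise affine* means continuous with finitely many affine pieces.

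**Lemma 2.1** ([14]). *Let $B$ be a $P$-matrix, for example an $H_+$-matrix or a symmetric positive definite matrix. For each $f\in\mathbb R^n$, the equation*

$$
\min\{y-\phi,\;By-f\}=0 \tag{2.1}
$$

*has exactly one solution $y$, and $y$ is a piecewise affine function of $f$.*

Components with $\phi_j=-\infty$ cause no difficulty, since Schur complements of $P$-matrices are $P$-matrices.

Fix splittings $A=B_i-C_i$ with $P$-matrices $B_i$, and diagonal weights $0\le E_i\le I$, for $i=1,\dots,m$. By [1, Lemma 3.1], the stationary method of [1] repeats the following map $S$, which fixes the solution of (1.1).

**Algorithm 1** (One sweep $x\mapsto S(x)$).

*Step 1:* Set $z^0=x$.

*Step 2:* For $i=1,\dots,m$, solve (2.1) with $B=B_i$ and $f=F+C_iz^{i-1}$. Call the solution $y^i$, and set $z^i=(I-E_i)z^{i-1}+E_iy^i$.

*Step 3:* Return $S(x)=z^m$.

The multiplicative Schwarz method with subdomains $I_1,\dots,I_m$ is a special case. There $B_i$ agrees with $A$ on $I_i\times I_i$ and on the diagonal and vanishes elsewhere, and $E_i$ is the indicator matrix of $I_i$.

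When all $B_i$ are $H_+$-matrices, the *majorant* of the sweep is

$$
H=H_m\cdots H_1,\qquad H_i=I-E_i+E_i\langle B_i\rangle^{-1}|C_i| .
$$

**Lemma 2.2** ([2]; see [1, Section 4]). *If $A$ is an $H_+$-matrix, the splittings are $H_+$-compatible and $\sum_iE_i\ge I$, then $H\omega\le\gamma\omega$ for some vector $\omega>0$ and some $\gamma<1$.*

A diagonal scaling makes $\omega=(1,\dots,1)^T$, and then $\|H\|\le\gamma$.

An index set $\Gamma$ is an *interface* if $S(x)$ depends only on $x_\Gamma$. For the Schwarz method, one can take the subdomain boundary values that are read before they are overwritten. The *interface map* is $T(x_\Gamma)=S(x)_\Gamma$. Its fixed point gives the whole solution after one more sweep.

**Definition 2.3.** Let $d\ge1$ and $0<\gamma<1$.

1. $\mathcal H(d,\gamma)$ is the set of interface maps for which $A,B_1,\dots,B_m$ are $H_+$-matrices, $|\Gamma|\le d$, $\|H_{\Gamma\Gamma}\|\le\gamma$, and the fixed point has norm at most $1$.
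2. $\mathcal P(\gamma)$ is the set of interface maps of the two-subdomain Schwarz method for which $A$ is symmetric positive definite, $|\Gamma|=1$, $T$ has Lipschitz constant at most $\gamma$, and the fixed point lies in $[-1,1]$.

The order $n$ is unrestricted in both classes. The bound on the fixed point only normalizes the initial error.

**Definition 2.4.** A *value query* at $x$ returns $T(x)$. A *local query* returns the germ of $T$ at $x$, and hence also its Jacobian wherever that exists. Each query counts as one sweep.

A *procedure* knows $|\Gamma|$ and $\gamma$, and chooses queries adaptively, possibly at random. For every map in the class, it must stop almost surely and return a point within $\varepsilon$ of the fixed point. Its cost is the supremum, over the class, of the expected number of queries. The optimal costs for a class $\mathcal C$ are $Q_0(\mathcal C,\varepsilon)$ with value queries and $Q_1(\mathcal C,\varepsilon)$ with local queries.

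Clearly $Q_1\le Q_0$. The model includes Aitken, Anderson, polynomial extrapolation, quasi-Newton and Newton methods on the interface.

## 3. Curvature of the multiplicative multisplitting method

In this section we extend the error estimates of [1, Lemmas 3.2 and 3.3] from first to second differences.

Let $f:\mathbb R\to\mathbb R$ be piecewise affine, with slopes $\sigma_1,\dots,\sigma_r$ from left to right. Put $\sigma_0=\sigma_{r+1}=0$ and

$$
\nu(f)=\frac12\sum_{l=0}^{r}|\sigma_{l+1}-\sigma_l| .
$$

This is a seminorm, and it equals the absolute slope if $f$ is affine. Every slope of $f$ has modulus at most $\nu(f)$, and the absolute jumps of $f'$ sum to at most $2\nu(f)$. On vector functions, $\nu$ acts componentwise.

**Lemma 3.1** (cf. [11]). *For $c\in\mathbb R\cup\{-\infty\}$, we have $\nu(\max\{f,c\})\le\nu(f)$.*

**Proof.** Subdivide the pieces of $f$ at the endpoints of the components of $\{f<c\}$. Passing to $\max\{f,c\}$ replaces the run of slopes in each component by a single zero.

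In a bounded component, the run begins with a negative slope and ends with a positive one. A zero can therefore be inserted into the run without changing the variation of the sequence. The same is true for an unbounded component, whose run is adjacent to $\sigma_0$ or $\sigma_{r+1}$. Deleting the other terms of these runs cannot increase the variation. $\square$

**Lemma 3.2.** *Let $B$ be an $H_+$-matrix and $f:\mathbb R\to\mathbb R^n$ be piecewise affine. Let $y(s)$ solve (2.1) with right-hand side $f(s)$. Then $\nu(y)\le\langle B\rangle^{-1}\nu(f)$.*

**Proof.** By Lemma 2.1, $y$ is piecewise affine, so $\nu(y)$ is finite. Equation (2.1) says that

$$
y_j=\max\Big\{\phi_j,\;b_{jj}^{-1}\Big(f_j-\sum_{l\ne j}b_{jl}y_l\Big)\Big\}.
$$

Lemma 3.1 gives $b_{jj}\nu(y_j)\le\nu(f_j)+\sum_{l\ne j}|b_{jl}|\nu(y_l)$, that is, $\langle B\rangle\nu(y)\le\nu(f)$. Multiply by $\langle B\rangle^{-1}\ge0$. $\square$

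**Theorem 3.3.** *If all $B_i$ are $H_+$-matrices, then $\nu(S\circ x)\le H\nu(x)$ for every piecewise affine curve $x:\mathbb R\to\mathbb R^n$. Consequently, every $T\in\mathcal H(d,\gamma)$ has the following properties.*

*(a) $|T(x)-T(x')|\le H_{\Gamma\Gamma}|x-x'|$ for all $x,x'$.*

*(b) For all $x,u$ and each component $l$, the absolute jumps of the derivative of $s\mapsto T_l(x+su)$ sum to at most $2\gamma\|u\|$.*

**Proof.** Apply Algorithm 1 along the curve. Lemma 3.2 gives $\nu(y^i)\le\langle B_i\rangle^{-1}|C_i|\nu(z^{i-1})$. Since $0\le E_i\le I$, it follows that $\nu(z^i)\le H_i\nu(z^{i-1})$. This proves the first assertion.

For a straight line that is constant outside $\Gamma$, we get $\nu(T(x+\,\cdot\,u))\le H_{\Gamma\Gamma}|u|$. This yields both (a) and (b). $\square$

**Remark 3.1.** The number of affine pieces of $T$ is not bounded in terms of $d$ and $\gamma$. Part (b) says that the total bending along a line is bounded nevertheless.

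## 4. Acceleration for the $H_+$-matrix

Let $T\in\mathcal H(d,\gamma)$. Decreasing $d$ if necessary, we assume that $T$ acts on $\mathbb R^d$. Write $x^*$ for its fixed point, and put

$$
g(x)=x-T(x),\qquad L=\frac1{1-\gamma},\qquad G_t(w)=\frac{g(x^*+tw)}{t}\quad(t>0).
$$

By Theorem 3.3(a), $g$ is $2$-Lipschitz and

$$
\|x-x^*\|/L\le\|g(x)\|\le2\|x-x^*\|. \tag{4.1}
$$

Let $J$ be a Jacobian of $g$, or a matrix whose $l$th column is a difference quotient of $g$ in the coordinate direction $e_l$. Then $|I-J|\le H_{\Gamma\Gamma}$, and so

$$
\|J^{-1}\|\le L. \tag{4.2}
$$

By Theorem 3.3(b), along any line with direction $u$, the absolute derivative jumps of each component of $g$ or $G_t$ sum to at most $2\|u\|$.

The first lemma says that $g$ is nearly homogeneous about $x^*$ on most scales.

**Lemma 4.1.** *Let $t_i=t_0\eta^i$ with $t_0>0$ and $0<\eta\le1/2$. Then*

$$
\sum_{i\ge0}\|G_{t_{i+1}}(w)-G_{t_i}(w)\|\le2d\|w\|\quad\text{for every }w, \tag{4.3}
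$$

$$
\sum_{i\ge0}\|DG_{t_i}(w)w-G_{t_i}(w)\|\le4d\|w\|\quad\text{for almost every }w. \tag{4.4}
$$

**Proof.** Fix a component $l$ and put $f(s)=g_l(x^*+sw)$. For $s\ge0$,

$$
f(s)=a_0s+\sum_{\mu\ge1}a_\mu(s-s_\mu)_+,\qquad s_\mu>0,\quad\sum_{\mu\ge1}|a_\mu|\le2\|w\| .
$$

The $l$th component of $G_t(w)$ is $a_0+\sum_\mu a_\mu(1-s_\mu/t)_+$. Each factor $(1-s_\mu/t)_+$ is monotone in $t$ with values in $[0,1]$. Summing over the $d$ components gives (4.3).

At a point of differentiability, the $l$th component of $DG_t(w)w-G_t(w)$ is

$$
f'(t)-f(t)/t=\sum_{s_\mu<t}a_\mu s_\mu/t .
$$

For each $\mu$, we have $\sum_{i:\,t_i>s_\mu}s_\mu/t_i\le1/(1-\eta)\le2$. This gives (4.4). $\square$

To dispense with Jacobians, we interpolate $G_t$ near a random point $v$. For $0<\theta\le1/4$, define

$$
P_t(w)=\Big(1-\sum_{l}w_l\Big)G_t(v)+\sum_{l}w_l\,G_t(v+\theta e_l).
$$

**Lemma 4.2.** *If $v$ is uniformly distributed on $[1,2]^d$ and $\|w\|\le2$, then*

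$$
\mathbb E\,\|G_t(v+\theta w)-P_t(w)\|\le12d^2\theta^2 .
$$

**Proof.** For $u\ne0$, put $R(u)=G_t(v+\theta u)-G_t(v)-\theta DG_t(v)u$, which is defined almost surely, and put $R(0)=0$. Each component of $R(u)$ has modulus at most $\theta V(v)$. Here $V(v)$ is the sum of the absolute derivative jumps of that component of $s\mapsto G_t(v+su)$ on $(0,\theta)$.

Write $v=v'+su$ with $v'\perp u$, so that $dv=\|u\|_2\,ds\,dv'$. On a fixed line, each jump contributes to $V$ for a set of $s$ of length at most $\theta$, and the jumps sum to at most $2\|u\|$. The projection of a unit cube onto $u^\perp$ has measure $\|u\|_1/\|u\|_2$. Hence $\mathbb EV\le2\theta\|u\|\,\|u\|_1$, and

$$
\mathbb E\|R(u)\|\le2d\theta^2\|u\|\,\|u\|_1 .
$$

Finally, $G_t(v+\theta w)-P_t(w)=R(w)-\sum_lw_lR(e_l)$. The expected norm is therefore at most $8d^2\theta^2+4d^2\theta^2$. $\square$

We now state the procedure. Variant N uses Jacobians and Variant V uses only values. The parameters are a number of steps $k$, a block length $b$, and a target ratio $0<\eta\le1/5$. Let $r$ be the least integer with $\gamma^r\le\eta/(60dL^2)$.

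**Algorithm 2** (Accelerated multiplicative multisplitting method).

*Step 1:* In Variant N, set $\theta=1$ and $v=0$. In Variant V, choose $0<\theta\le1/4$ and draw $v$ uniformly from $[1,2]^d$. Set $t_i=d\eta^i/\theta$, $z_0=0$ and $j=0$.

*Step 2:* Set $j'=\min\{j+b,k\}$. In Variant V, compute $y=T^r(z_j)$, and then the vector $a$ and the matrix $J$ given by

$$
a=\frac{g(y+t_jv)}{t_j},\qquad Je_l=\frac{g(y+t_j(v+\theta e_l))-g(y+t_jv)}{\theta t_j}\quad(l=1,\dots,d).
$$

*Step 3:* For $i=j,\dots,j'-1$, draw $\xi_i$ uniformly from $[-1,1]^d$, query $x_i=z_i+t_i(v+\theta\xi_i)$, and set

$$
z_{i+1}=\begin{cases}x_i-Dg(x_i)^{-1}g(x_i)&\text{in Variant N},\\[2pt] z_i-J^{-1}\big(g(x_i)-t_i(a+\theta J\xi_i)\big)&\text{in Variant V}.\end{cases}
$$

*Step 4:* If $L\|g(z_{j'})\|>\eta^{j'}$, *reject* the block and replace $z_{j'}$ by $T^{br}(z_j)$. If $j'=k$, return $z_k$. Otherwise set $j=j'$ and go to Step 2.

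Almost surely $g$ is differentiable at every $x_i$, and the inverses exist by (4.2). By (4.1) and $\gamma^r\le\eta$, induction shows that $\|z_{j'}-x^*\|\le\eta^{j'}$ after each execution of Step 4. So the output has error at most $\eta^k$. If $X$ blocks are rejected, the number of queries is at most

$$
k+\lceil k/b\rceil(r+d+2)+brX. \tag{4.5}
$$

**Lemma 4.3.** *The expected number of rejected blocks satisfies*

$$
\mathbb EX\le\begin{cases}44d^2L^2/\eta&\text{in Variant N},\\ 378d^3L^2\sqrt k/\eta&\text{in Variant V with }\theta=k^{-1/2},\ k\ge16,\\ 744L^2/\eta&\text{in Variant V with }d=1,\ \theta=1/4.\end{cases}
$$

**Proof.** Call step $i$ *admissible* if $\|z_i-x^*\|\le\eta^i$. Call it *bad* if it is admissible but produces $z_{i+1}$ with error greater than $\eta^{i+1}/(2L)$. The first step of each block is admissible. By (4.1), a block without a bad step is not rejected.

Put $w_i=\xi_i+(z_i-x^*)/(d\eta^i)$, so that $x_i=x^*+t_i(v+\theta w_i)$. In an admissible step, $w_i$ lies in the cube $\Omega=(1+1/d)[-1,1]^d$, and hence $\|w_i\|\le2$. Conditionally on all earlier random choices, its density is at most $(1+1/d)^d<e$ times the uniform density on $\Omega$. Let $U$ be uniform on $\Omega$ and independent of $v$.

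*Variant N.* Here

$$
z_{i+1}-x^*=t_i\,Dg(x_i)^{-1}\big(DG_{t_i}(w_i)w_i-G_{t_i}(w_i)\big).
$$

By (4.2), a bad step requires the last bracket to have norm greater than $\tau=\eta/(2dL^2)$. Markov's inequality and (4.4) give

$$
\mathbb EX\le\frac e\tau\sum_i\mathbb E\|DG_{t_i}(U)U-G_{t_i}(U)\|\le\frac{8ed}{\tau}\le\frac{44d^2L^2}{\eta}.
$$

*Variant V.* Here

$$
z_{i+1}-x^*=-t_iJ^{-1}\big(G_{t_i}(v+\theta w_i)-a-\theta Jw_i\big).
$$

A bad step requires the bracket to have norm greater than $3\tau$, where now $\tau=\theta\eta/(6dL^2)$.

Let $j$ be the first index of the block. The expression $a+\theta Jw$ is $P_{t_j}(w)$ with $x^*$ replaced by $y$. For $\|w\|\le2$, the absolute coefficients in $P_{t_j}(w)$ sum to at most $1+4d\le5d$. Therefore

$$
\|a+\theta Jw-P_{t_j}(w)\|\le10d\,\|y-x^*\|/t_j\le10\theta\gamma^r\le\tau .
$$

So a bad step is an admissible step satisfying at least one of

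$$
\text{(i)}\ \ \|P_{t_i}(w_i)-P_{t_j}(w_i)\|>\tau,\qquad\text{(ii)}\ \ \|G_{t_i}(v+\theta w_i)-P_{t_i}(w_i)\|>\tau .
$$

Apply (4.3) at the interpolation points, which have norm at most $3$. This gives

$$
\sum_i\sup_{\|w\|\le2}\|P_{t_{i+1}}(w)-P_{t_i}(w)\|\le(1+4d)\,6d\le30d^2 .
$$

Thus at most $30d^2/\tau$ blocks contain an admissible step satisfying (i).

By the density bound, Markov's inequality and Lemma 4.2, step $i$ is admissible and satisfies (ii) with probability at most $12ed^2\theta^2/\tau\le33d^2\theta^2/\tau$. For $\theta=k^{-1/2}$ we obtain $\mathbb EX\le63d^2/\tau$, which is the second bound.

For $d=1$ and $\theta=1/4$, we estimate (ii) differently. The points $v$, $v+\theta$ and $v+\theta w_i$ lie in $[1/2,5/2]$. The quantity inside the norm in (ii) is $\theta w_i$ times a difference of two averages of $G_{t_i}'$ over subintervals of $[1/2,5/2]$. Its modulus is therefore at most half the variation of $g'$ on $x^*+t_i(1/2,5/2)$.

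These intervals are disjoint because $\eta\le1/5$, and the total variation of $g'$ is at most $2$. Hence at most $1/\tau$ admissible steps satisfy (ii). This gives $X\le31/\tau=744L^2/\eta$. $\square$

**Theorem 4.4.** *For fixed $d\ge1$ and $0<\gamma<1$, as $\varepsilon\to0$,*

$$
Q_1(\mathcal H(d,\gamma),\varepsilon)\le(1+o(1))\Lambda(\varepsilon),\qquad Q_0(\mathcal H(d,\gamma),\varepsilon)\le(2+o(1))\Lambda(\varepsilon).
$$

*Moreover, $Q_0(\mathcal H(1,\gamma),\varepsilon)\le(1+o(1))\Lambda(\varepsilon)$.*

**Proof.** Take $b=\lceil\log^2k\rceil$ and $\eta=k^{-\alpha}\log^4k$. Use $\alpha=1$ in the first and third cases of Lemma 4.3, and $\alpha=1/2$ in the second. For large $k$ we have $\eta\le1/5$, $r=O(\log k)$ and $\mathbb EX=O(k/\log^4k)$.

By (4.5), the expected number of queries is $k+O(k/\log k)$. The error is at most $\eta^k=\exp(-(\alpha-o(1))k\log k)$. Hence $k=(1/\alpha+o(1))\Lambda(\varepsilon)$ suffices. $\square$

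**Remark 4.1.** Since $r\le1+L\log(60dL^2/\eta)$, the bounds in (4.5) and Lemma 4.3 depend only polynomially on $d$ and $L$. They do not depend on $n$, $m$, $F$ or $\phi$, and they require no strict complementarity.

## 5. Lower bound for the $M$-matrix

We now show that Theorem 4.4 cannot be improved by more than the stated factors. We start with a lemma that will also be used in Section 6. Words are formed from the digits $0,\dots,q-1$, where $q\ge2$.

**Lemma 5.1.** *Let $T_\beta$ be contractions of $\mathbb R$, indexed by the words $\beta$ of length $K$. Suppose that each word $\alpha$ of length $1,\dots,K$ has a closed interval $W_\alpha$, and that:*

1. *words of equal length that differ only in their last digit have disjoint intervals;*
2. *all maps $T_\beta$ with $\beta$ beginning with $\alpha$ coincide outside $W_\alpha$;*
3. *the fixed points of different maps are more than $2\varepsilon$ apart.*

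*Then any procedure that attains accuracy $\varepsilon$ on this family makes at least $(1-1/q)K$ local queries in expectation for some $\beta$.*

**Proof.** Fix the random choices of the procedure, and draw $\beta$ uniformly. We disclose the digits of $\beta$ from left to right. At a query $t$, disclose the next digit, if one remains. Continue disclosing while digits remain and $t$ lies in the interval of the word disclosed so far.

At the end of this process, either $\beta$ is known or $t$ lies outside that closed interval. By condition 2, the disclosed word determines the answer to the query. Thus it determines the entire history, and the undisclosed digits remain independent and uniform.

Call the $j$th digit *lucky* if it is disclosed during a query $t\in W_{\beta_1\dots\beta_j}$. The point $t$ is determined by $\beta_1,\dots,\beta_{j-1}$. By condition 1, the digit is lucky with probability at most $1/q$.

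Each query discloses at most one digit that is not lucky. By condition 3, a correct procedure cannot stop before all $K$ digits are disclosed. The expected number of queries is therefore at least $K-K/q$. Averaging over the random choices of the procedure completes the proof. $\square$

Both of our families use the following points. For $0<\lambda<1/(2q)$, put

$$
h_j=\tfrac12\lambda^j,\qquad c_0=0,\qquad c_j=c_{j-1}+\beta_jh_{j-1}/q\quad(j=1,\dots,K).
$$

Summing a geometric series gives

$$
0\le c_i-c_j\le h_j\qquad(i\ge j). \tag{5.1}
$$

If two words first differ in position $j$, their points $c_K$ differ by at least $h_{j-1}/q-h_j$ when $j<K$, and by at least $h_{K-1}/q$ when $j=K$. In both cases,

$$
\text{different words have points }c_K\text{ more than }2h_K\text{ apart.} \tag{5.2}
$$

Next we describe the obstacle problem. Choose an integer $R\ge1$ with $(R+1)^{-2}\le\gamma$, and put

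$$
N=2K+1,\qquad N'=(R+1)N,\qquad n=(R+2)N-1 .
$$

Let $A=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$, with the overlapping subdomains

$$
I_1=\{1,\dots,N'-1\},\qquad I_2=\{N+1,\dots,n\}.
$$

Let $\phi_1,\dots,\phi_N$ be finite and $\phi_l=-\infty$ for $l>N$. Let $F=\phi_0e_1$, where $\phi_0$ is the left boundary value.

**Lemma 5.2.** *For this Schwarz method, $\Gamma=\{N'\}$ is an interface and $H_{\Gamma\Gamma}=(R+1)^{-2}$. The interface map is*

$$
T(t)=\max_{0\le l\le N}\Big(s_lt+\frac{(N'-N)\phi_l}{(R+1)(N'-l)}\Big),\qquad s_l=\frac{N-l}{(R+1)(N'-l)} .
$$

*The slopes lie in $[0,1/4]$ and satisfy $s_l-s_{l+1}\ge\Delta:=R/((R+1)^3N)$.*

**Proof.** The first subproblem reads only $t=x_{N'}$. Extend its solution by $y_0=\phi_0$ and $y_{N'}=t$. This sequence is concave, lies above $\phi$, and has zero second difference wherever $y_l>\phi_l$. Concavity gives

$$
y_N\ge\frac{(N'-N)\phi_l+(N-l)t}{N'-l}\qquad(0\le l\le N).
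$$

Equality holds for the largest $l\le N$ with $y_l=\phi_l$.

The second subproblem interpolates linearly between $y_N$ at node $N$ and zero at node $n+1$. Its value at $N'$ is $y_N/(R+1)$. This proves the formula for $T$, and shows that the whole sweep depends only on $t$.

The majorant is the sweep with $F=0$ and no obstacle, so $H_{\Gamma\Gamma}=s_0=(R+1)^{-2}$. Finally,

$$
s_l-s_{l+1}=\frac{N'-N}{(R+1)(N'-l)(N'-l-1)}\ge\Delta . \qquad\square
$$

**Theorem 5.3.** *Let $K\ge1$, $q\ge2$ and $c=R/(21(R+1)^3)$. Consider the obstacle problems above whose interface maps lie in $\mathcal H(1,\gamma)$. Any procedure that attains accuracy*

$$
\varepsilon\le\frac12\Big(\frac{c}{qK}\Big)^K
$$

*on all of them makes at least $(1-1/q)K$ local queries in expectation on one of them. This holds even if it knows the matrix and the subdomains.*

**Proof.** Take $\lambda=\Delta/(7q)$. Since $N\le3K$, we have $\lambda\ge c/(qK)$ and hence $\varepsilon\le h_K$. Define

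$$
V_j(t)=c_j-h_j+\max\{s_j(t-c_j),\;s_{N-j}(t-c_j)\},\qquad T_\beta=\max_{0\le j\le K}V_j .
$$

Each of the slopes $s_0,\dots,s_N$ occurs exactly once. The intercepts in Lemma 5.2 can be prescribed arbitrarily, so $T_\beta$ is the interface map of one of the obstacle problems.

For $i>j$, we have $s_{N-j}+\Delta\le s_{N-i}\le s_i\le s_j-\Delta$. Together with (5.1), this gives

$$
V_i(t)\le c_j+2h_j+\max\{s_i(t-c_j),\,s_{N-i}(t-c_j)\}\le V_j(t)+3h_j-\Delta|t-c_j| .
$$

Put $W_{\beta_1\dots\beta_j}=\{t:|t-c_j|\le3h_j/\Delta\}$. Outside this interval, $T_\beta=\max_{i\le j}V_i$, which depends only on $\beta_1,\dots,\beta_j$. Changing $\beta_j$ moves the centre by at least $h_{j-1}/q=7h_j/\Delta$. Thus conditions 1 and 2 of Lemma 5.1 hold.

The fixed point of $V_j$ is $c_j-h_j/(1-s_{N-j})$. It lies in $[c_j-\frac43h_j,\;c_j-h_j]$, and therefore increases with $j$. The fixed point of a maximum of contractions of $\mathbb R$ is the largest of their fixed points. So $T_\beta$ has the fixed point

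$$
c_K-h_K/(1-s_{K+1})\in[-1,1].
$$

The subtracted term does not depend on $\beta$, so (5.2) gives condition 3. Lemma 5.1 now applies. $\square$

Combining the two bounds gives our main result.

**Theorem 5.4.** *For fixed $d\ge1$ and $0<\gamma<1$, as $\varepsilon\to0$,*

$$
Q_1(\mathcal H(d,\gamma),\varepsilon)=(1+o(1))\Lambda(\varepsilon),
$$

$$
(1-o(1))\Lambda(\varepsilon)\le Q_0(\mathcal H(d,\gamma),\varepsilon)\le(2+o(1))\Lambda(\varepsilon).
$$

*For $d=1$, also $Q_0(\mathcal H(1,\gamma),\varepsilon)=(1+o(1))\Lambda(\varepsilon)$.*

**Proof.** The upper bounds are Theorem 4.4. For the lower bounds, put

$$
\ell=\log(1/\varepsilon),\qquad q=\lceil\log\ell\rceil,\qquad K=\Big\lfloor\frac{\ell-1}{\log(q\ell/c)}\Big\rfloor .
$$

For small $\varepsilon$ we have $1\le K\le\ell$, and hence $\frac12(c/(qK))^K\ge\frac12e^{1-\ell}\ge\varepsilon$. Also $(1-1/q)K=(1-o(1))\Lambda(\varepsilon)$. Now apply Theorem 5.3, using $\mathcal H(1,\gamma)\subset\mathcal H(d,\gamma)$ and $Q_1\le Q_0$. $\square$

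**Remark 5.1.** With $q=2$, Theorem 5.3 shows that finding the exact solution takes at least $K/2$ sweeps in the worst case. This is a fixed fraction of the number of grid points, although there is only one interface unknown. Without the obstacle, two sweeps suffice.

**Remark 5.2.** The lower bound in Theorem 5.4 persists if a query reveals the germ of the whole sweep $S$, as in extrapolation of full iterates. To see this, let $\tau_1,\tau_2,\dots$ be the finitely many breakpoints of all the maps $T_\beta$. These maps are convex, with slopes from $0$ to $s_0\le\gamma$. Hence

$$
T_\beta(t)=a_\beta+\sum_lw_{\beta l}(t-\tau_l)_+,\qquad w_{\beta l}\ge0,\quad\sum_lw_{\beta l}\le\gamma .
$$

Consider the LCP with unknowns $y_l\ge0$, free unknowns $u,t$, and corresponding residuals

$$
y_l-t+\tau_l,\qquad u-\sum_lw_{\beta l}y_l-a_\beta,\qquad t-u .
$$

Its matrix is a nonsingular $M$-matrix, since $\sum_lw_{\beta l}<1$. With the subdomains $\{y,u\}$ and $\{t\}$, a sweep returns $y_l=(t-\tau_l)_+$ and the value $T_\beta(t)$ for both $u$ and $t$. Moreover, $H_{\Gamma\Gamma}=\sum_lw_{\beta l}\le\gamma$. The components $y_l$ do not depend on $\beta$, so they reveal nothing further.

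## 6. Lower bound for the symmetric positive definite matrix

For a symmetric positive definite matrix, the Schwarz method converges because it decreases an energy. In this section we show that this structure does not permit the acceleration of Section 4. The construction in the first lemma is a variational form of the classical synthesis of piecewise linear characteristics from resistors, sources and diodes [15].

**Lemma 6.1.** *Let $f\in C^1(\mathbb R)$, and let $f'$ be piecewise affine with positive slopes. Then*

$$
f(p)=\min_{y\ge0}\Psi(p,y)
$$

*for some quadratic polynomial $\Psi$ whose Hessian in $(p,y)$ is positive definite.*

**Proof.** We use induction on the number of breakpoints of $f'$. If there are none, take $\Psi=f$.

Otherwise, let $\tau$ be the last breakpoint, with slopes $\kappa_-$ and $\kappa_+$ on its left and right. Let $f_0$ agree with $f$ up to $\tau$ and continue with second derivative $\kappa_-$. By induction, $f_0$ has a representation $\Psi_0$. We add one variable $u\ge0$.

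If $\kappa_+>\kappa_-$, take

$$
\Psi=\Psi_0(p,y)+\tfrac12(\kappa_+-\kappa_-)(p-\tau+u)^2 .
$$

Its minimum is $f_0(p)+\frac12(\kappa_+-\kappa_-)(p-\tau)_+^2=f(p)$.

If $\kappa_+<\kappa_-$, define $\kappa>0$ by $1/\kappa=1/\kappa_+-1/\kappa_-$, and take

$$
\Psi=\Psi_0(p-u,y)+f'(\tau)u+\tfrac12\kappa u^2 .
$$

Minimizing over $y$ replaces the first term by $f_0(p-u)$. For $p\le\tau$, the minimum over $u$ is at $u=0$ and equals $f(p)$. For $p>\tau$, it is at $u=\kappa_-(p-\tau)/(\kappa_-+\kappa)$ and equals

$$
f(\tau)+f'(\tau)(p-\tau)+\tfrac12\kappa_+(p-\tau)^2=f(p).
$$

In both cases, an invertible linear change of variables turns the Hessian into the direct sum of the previous Hessian and a positive number. $\square$

**Lemma 6.2.** *Every piecewise affine $T:\mathbb R\to\mathbb R$ with all slopes in $(0,\gamma)$ and fixed point in $[-1,1]$ belongs to $\mathcal P(\gamma)$.*

**Proof.** The function $p(t)=T(t)/\gamma$ has slopes in $(0,1)$, so its inverse $t(p)$ has slopes greater than $1$. Apply Lemma 6.1 to a function $f$ with $f'(p)=\gamma(t(p)-p)$. Set

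$$
\mathcal E(p,y,t)=\Psi(p,y)+\tfrac12\gamma(t-p)^2+\tfrac12(1-\gamma)t^2 .
$$

Minimizing $\mathcal E$ subject to $y\ge0$ is an LCP (1.1) with a symmetric positive definite matrix. Use the subdomains $\{p,y\}$ and $\{t\}$, so that $\{t\}$ is an interface.

The first subproblem gives $f'(p)+\gamma(p-t)=0$, that is, $p=p(t)$. The second replaces $t$ by $\gamma p=T(t)$. $\square$

**Theorem 6.3.** *For $0<\gamma<1$ and $0<\varepsilon<1/2$,*

$$
\frac12\Big\lfloor\frac{\log(1/(2\varepsilon))}{\log(36/\gamma)}\Big\rfloor\le Q_1(\mathcal P(\gamma),\varepsilon)\le Q_0(\mathcal P(\gamma),\varepsilon)\le\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\Big\rceil .
$$

**Proof.** The plain iteration gives the upper bound. For the lower bound, let $K$ be the integer part in the statement, which we may assume positive. Use the points $c_j$ of Section 5 with $q=2$ and $\lambda=\gamma/36$. Then $\varepsilon\le h_K$.

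Put $W_{\beta_1\dots\beta_j}=\{t:|t-c_j|\le6h_j/\gamma\}$. The radius is $h_{j-1}/6$, while changing $\beta_j$ moves the centre by $h_{j-1}/2$. So condition 1 of Lemma 5.1 holds.

Let $\chi_j(t)$ equal $1$ for $|t-c_{j-1}|\le2h_{j-1}$, equal $0$ for $|t-c_{j-1}|\ge6h_{j-1}/\gamma$, and be affine on the two remaining intervals. Define

$$
T_\beta(t)=\frac\gamma2\,t+\Big(1-\frac\gamma2\Big)\sum_{j=1}^K(c_j-c_{j-1})\chi_j(t).
$$

For $j<K$, the support of $\chi_{j+1}$ is $W_{\beta_1\dots\beta_j}$. By (5.1), it lies in the set where $\chi_j=1$. The supports are therefore nested, which gives condition 2.

At each point, at most one term of the sum has a nonzero slope. That slope has modulus at most $1/(6/\gamma-2)\le\gamma/4$. So all slopes of $T_\beta$ lie in $[\gamma/4,\,3\gamma/4]$.

By (5.1), every $\chi_j$ equals $1$ at $c_K$. Hence $T_\beta(c_K)=c_K\in[0,1/2]$, and (5.2) gives condition 3. Lemma 6.2 shows that $T_\beta\in\mathcal P(\gamma)$, and Lemma 5.1 gives the bound $K/2$. $\square$

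**Remark 6.1.** In Theorem 6.3 the contraction factor is fixed, but no bound is placed on the condition number of $A$. The same is true in Theorem 5.4. The difference between the two results comes from Theorem 3.3(b). For $\beta=(1,\dots,1)$, the total variation of $T_\beta'$ in the last proof grows linearly with $K$, which cannot happen in $\mathcal H(1,\gamma)$.
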